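# THE PRICE OF INVARIANCE IN BANDIT GAMES

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continuous-time experimentation games in which $N\ge2$ players face the same $d\ge2$ arms, mean payoffs are unknown but constant over time, and all actions and outcomes are public. We ask how close to equilibrium play can be if it responds to beliefs in a way that is independent of the payoff-generating process. We construct a profile from the expected current payoffs and the expected full-information payoff alone. For all priors, payoff processes and nonincreasing discount functions, no player can divide her regret by more than $1+(d-1)/N$ by deviating from it. No process-independent profile has a smaller constant, whatever threats it uses, and we find the exact trade-off between this constant and efficiency. The profile uses memory and is an approximate Nash equilibrium; we do not claim perfection. If actions depend only on the current belief about mean payoffs, the constant for $d$ risky arms is at least $d$, however many players there are.

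KEYWORDS: Strategic Experimentation, Multi-Armed Bandit, Approximate Equilibrium, Regret.

*JEL* CLASSIFICATION NUMBERS: C73, D83.

# Introduction

We consider players who learn from each other's experiments with a common set of arms, and ask how much their behaviour needs to depend on the way payoffs are generated.

In one setting, it need not depend on this at all. Building on Bolton and Harris (2000), Keller and Rady (2010, 2020) treat games with one safe arm, one risky arm, a background signal and no discounting. Under a separability condition, equilibrium actions are explicit functions of the safe payoff, the expected current payoff of the risky arm and the expected full-information payoff. Keller and Rady (2020) stress that the argument breaks down if players discount or have a second risky arm.

We determine exactly how much of this invariance survives. Call a profile *process-free* if the payoff process affects the path of play only through the players' beliefs about mean payoffs. Call it a *$\gamma$-equilibrium* if each player's regret, her expected shortfall from the full-information payoff, is at most $\gamma$ times what she could achieve by deviating. This is a demanding standard: myopic play fails it for every finite $\gamma$, whatever the number of players. Our results concern $N\geq 2$ players and $d\geq 2$ common arms with time-invariant means, in continuous time with public monitoring.

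First, we construct a process-free profile that is a $(1+\frac{d-1}{N})$-equilibrium for all priors, all payoff processes and all horizons simultaneously. The arms may be correlated in any way, and background information is optional. The profile applies the Keller–Rady formula to every arm, with the safe payoff replaced by a shadow payoff that exhausts the resource. For a fixed number of arms, invariance is thus restored as the population grows.

Second, this constant is optimal, even in undiscounted games with two states and Poisson payoffs, and even if deviations may be punished. Moreover, for $1+\frac{d-1}{N}\le\gamma<d$, the best guarantee that a process-free $\gamma$-equilibrium can offer is a total regret of $(d-1)\gamma/(\gamma-1)$ times the cooperative optimum.

Third, memory is indispensable. With $d\ge2$ risky arms, no process-free Markovian profile has a constant below $d$, for any $N$. A single player can change the order in which news arrives, and the others' reactions amplify this change until it redirects the whole population. With one risky arm and one safe arm there is no order to manipulate, and a Markovian profile attains $1+1/N$.

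Hörner, Klein and Rady (2022) also go beyond Markov strategies. They construct perfect equilibria tailored to a given process, with one risky arm and two states. Jung, Kannan and Lutz (2020) show that a free rider can do much better than players who run standard bandit algorithms, and Barnea, Schlisselberg and Mansour (2026) sustain collaboration among players who control what they share. Multiplicative guarantees for rules that use only the posterior are due to Guha and Munagala (2014) and Sellke and Valiant (2026), who count the mistakes of a single agent facing independent arms. Setting observations aside until a reference policy calls for them is a step in Sellke and Valiant's proof; here it becomes the players' strategy. Allocations inversely proportional to payoff gaps go back to Abe and Long (1999).

We begin with the model and three classes of examples. We then construct the profile, bound the gains from deviating, prove that the bounds are best possible, and turn to Markovian profiles. Some remarks on the scope of the results close the paper.

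## 1 Bandits with Several Risky Arms

Time $t\ge0$ is continuous. Each of $N\ge2$ players divides a unit flow of a resource among $d\ge2$ arms. Player $i$'s allocation $k_i(t)$ lies in the unit simplex of $\mathbb R^d$. Arm $j$ has mean payoff $\mu_j$ per unit of the resource, the same for all players and all dates. The vector $\mu$ has an arbitrary integrable prior. A safe arm, if there is one, is an uninformative arm with a known mean and is counted among the $d$.

Write $\Delta_j=\max_h\mu_h-\mu_j$. At any belief, let
$$m_j=E[\mu_j],\qquad f=E[\max_h\mu_h],\qquad c_j=f-m_j=E[\Delta_j].$$
Player $i$ minimizes her *regret*
$$R_i=E\int_0^\infty w(t)\,k_i(t)\cdot\Delta\,dt,$$
where the discount function $w\ge0$ is bounded and nonincreasing. The case $w\equiv1$ is the criterion of Keller and Rady (2010). Exponential discounting and finite horizons are other cases.

Experiments by different players on the same arm are perfect substitutes. Let $\tau_j(t)=\sum_i\int_0^tk_{i,j}$ be the total use of arm $j$, and put $\tau_0(t)=t$. There are right-continuous processes $X^0,\dots,X^d$, and by time $t$ everybody has seen $X^j$ on $[0,\tau_j(t)]$, as well as all past actions. The process $X^0$ carries any background information or randomization. A *specification* is a joint law of $\mu$ and these processes. We place no further restriction on it.

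To formalize non-anticipation we follow Walsh (1981) and Mandelbaum (1987). For $x\in\mathbb R_+^{d+1}$, let $\mathcal F_x$ be generated by each $X^j$ on $[0,x_j]$, completed and made right-continuous in $x$. A random vector $\sigma$ is a *stopping point* if $\{\sigma\le x\}\in\mathcal F_x$ for all $x$, in the componentwise order. Then $\mathcal F_\sigma$ consists of the events $A$ with $A\cap\{\sigma\le x\}\in\mathcal F_x$ for all $x$.

An *outcome* is a profile of allocation processes such that each $\tau(t)$ is a stopping point and each $\int_0^tk_i$ is $\mathcal F_{\tau(t)}$-measurable. The filtration $\mathcal F_{\tau(t)}$ is then right-continuous, and we use right-continuous versions of conditional expectations. As with stopping times, one obtains a stopping point by adding a nonnegative $\mathcal F_\sigma$-measurable vector to $\sigma$, by stopping a continuous increasing path of stopping points at a stopping time of its filtration, or by taking a limit.

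A strategy profile, given for every specification, is *process-free* if, as long as nobody deviates, the allocations are one and the same non-anticipating function of the path of posterior distributions of $\mu$ and possibly of an independent random draw. Players still use the specification to update their beliefs. The profile is *Markovian* if, on and off the path, each player's allocation is a fixed function $k_i(\pi)$ of the current posterior distribution $\pi$ of $\mu$.

A profile has *factor $\gamma_M$ against groups of size $M$* if the total regret of any $M$ players is at most $\gamma_M$ times their total regret after any joint deviation. Thus a $\gamma$-equilibrium has factor $\gamma$ against single players, while $\gamma_N$ compares the profile with the cooperative optimum. Our upper bounds cover every outcome in which the remaining players follow their strategies. Our lower bounds use only deviations with finitely many changes of allocation.

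## 2 Examples

The first class of examples contains the familiar specifications. The other two are subclasses that we use for the lower bounds.

### 2.1 Lévy payoffs, arbitrary prior

Conditional on an unknown state, let the arms generate independent Lévy processes with means $\mu_j$. The generator of the belief process is then linear in the total allocations to the arms, with one operator for each arm; see Keller and Rady (2020, Section 3) for a single arm. This is the separability condition applied arm by arm. It covers Brownian and Poisson payoffs with discrete, normal or Gamma priors, and any correlation between the means.

### 2.2 Poisson payoffs, conclusive news

There are finitely many states. Arm $j$ pays lump sums at a known rate $\lambda_j>0$. Their sizes have mean $\mu_j/\lambda_j$, with disjoint supports in different states. The belief stays at the prior until the first lump sum, which reveals the state. Along a given path of allocations, the probability of no news by time $t$ is $\exp(-\sum_{j\geq1}\lambda_j\tau_j(t))$.

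### 2.3 Poisson payoffs, delayed tests

Suppose that in Example 2.2 we also want an arm to disclose finite-valued random variables $\omega_1,\dots,\omega_L$ when its total use reaches given positive levels $\xi_1<\dots<\xi_L$. The secret-sharing scheme of Shamir (1979) approximates this with compound Poisson payoffs and finitely many states.

Regard the $\omega_\ell$ as elements of a large finite field $\mathbb F$, and fix a large rate $\nu$. Let $P_\ell$ be a polynomial of degree less than $\lceil\nu\xi_\ell\rceil$ with constant term $\omega_\ell$ and all other coefficients independent and uniform. Include these polynomials in the state. At rate $\nu$, let the arm pay additional lump sums, distinguishable from the conclusive ones. Each has a symmetric random sign and an absolute size that encodes $(a,P_1(a),\dots,P_L(a))$, where $a$ is uniform on $\mathbb F\setminus\{0\}$.

The values of $P_\ell$ at fewer than $\lceil\nu\xi_\ell\rceil$ distinct nonzero points are independent and uniform, whatever its constant term. Its values at that many points determine it. The posterior of $\mu$ therefore evolves exactly as if $\omega_\ell$ were announced at a random level of use, independent of the state. This level converges in probability to $\xi_\ell$ as $\nu\to\infty$ and $|\mathbb F|/\nu\to\infty$.

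## 3 Process-Free Equilibria

### 3.1 A plan of experiments

Fix a real number $n>1$, to be thought of as a notional number of players, and put
$$\beta_n=1+\frac{d-1}{n}.$$
At a belief with $f>\max_jm_j$, define
$$p_j=\frac1{n-1}\,\frac{f-s^*}{s^*-m_j},\qquad j=1,\dots,d,\tag{1}$$
where the *shadow payoff* $s^*\in(\max_jm_j,f)$ is chosen so that $\sum_jp_j=1$. This sum falls continuously from $\infty$ to $0$ over the interval, so $s^*$ is unique. The vector $p$ is a continuous function of $c$, and $0<p_j<1$. For $n=N$, (1) is the interior equilibrium allocation of Keller and Rady (2010), without the background term and with $s^*$ in place of the safe payoff.

Let $z=\frac n{n-1}(f-s^*)$. Writing $c_j=(f-s^*)+(s^*-m_j)$, and then summing over $j$, we obtain
$$z=c_j\,\frac{np_j}{1+(n-1)p_j}\quad\text{for all }j,\qquad p\cdot c=\beta_nz.\tag{2}$$
The fraction is strictly smaller than both $1$ and $np_j$. Hence
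$$p\cdot c<\beta_nc_j\quad\text{and}\quad p\cdot c<\beta_n\,np_jc_j\qquad\text{for all }j.\tag{3}$$
The first inequality will limit the gain from free-riding, and the second the gain from additional experiments.

The *plan* is the following outcome. All players adopt the allocation (1) at time $u_0=0$. They keep it until the first time $u_1$ at which it violates (3) for the current value of $c$. They then recompute (1), and so on. If $\min_jc_j=0$ at one of these times, they switch for good to the first arm with $c_j=0$, which is almost surely a best arm.

By right-continuity, $u_{\ell+1}>u_\ell$, and the old allocation violates (3) at $u_{\ell+1}$. Suppose that these times have a finite limit. The values of $c$ at the times $u_\ell$ converge, by martingale convergence. If their limit were strictly positive, continuity of (1) and strictness of (3) would rule out violations for large $\ell$. So some $c_j$ tends to zero, that arm is almost surely best, and the plan uses it from then on. The operations listed in Section 1 show that the plan is an outcome.

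We use $u$ for time along the plan. Let $\alpha(u)\in\mathbb R_+^{d+1}$ be its vector of clocks, $p(u)$ its allocation, $c(u)=E[\Delta\mid\mathcal F_{\alpha(u)}]$, and $r(u)=p(u)\cdot c(u)$. Thus $\alpha_0(u)=u$, and $\alpha_j'=Np_j$ for $j\ge1$. Let $u^*\le\infty$ be the time at which the plan settles on an arm known to be best. Before $u^*$, (3) holds and every $\alpha_j$ is strictly increasing. From $u^*$ on, $r=0$.

### 3.2 The strategic problem

After a deviation, the actual clocks $\tau(t)$ may differ from the planned ones. Define the *progress* of the plan by
$$\psi(t)=\max\{u:\alpha(u)\le\tau(t)\}\le t,$$
and call arm $j$ *due* if $\tau_j(t)=\alpha_j(\psi(t))$. An arm that is not due has produced observations that the plan has not yet called for. Some arm is always due. If $\psi(t)<t$, this follows from maximality. If $\psi(t)=t$, all arms are due, because actual and planned uses both sum to $Nt$.

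The profile $S_n$ is as follows: *players who conform use identical allocations and, at almost every time, use only arms that are due.* Their only reaction to a deviation is thus to skip planned experiments that somebody has already made, and to make those that are outstanding.

The first lemma shows that players can tell which arms are due. It also lets us evaluate a deviator's regret at the beliefs of the plan.

**Lemma 1.** *Let $\alpha$ and $\tau$ be continuous nondecreasing paths of stopping points that start at $0$ and have $\alpha_0(t)=\tau_0(t)=t$. Put $\phi(u)=\max\{t:\tau(t)\le\alpha(u)\}$. Let $D$ be continuous and nondecreasing, with $D(0)=0$ and $D(t)$ measurable for $\mathcal F_{\tau(t)}$. Then $D(\phi(u))$ is $\mathcal F_{\alpha(u)}$-measurable, and for all $T$ and $j$,*
$$E[\Delta_jD(T)]\ \ge\ E\int_0^TE[\Delta_j\mid\mathcal F_{\alpha(u)}]\,(D\circ\phi)'(u)\,du.$$

*Proof.* A stopping point $\sigma$ is $\mathcal F_x$-measurable on the event $\{\sigma\le x\}$. So for stopping points $\sigma,\sigma'$ and $A\in\mathcal F_\sigma$, the event $A\cap\{\sigma\le\sigma'\le x\}$ lies in $\mathcal F_x$. In other words, $A\cap\{\sigma\le\sigma'\}\in\mathcal F_{\sigma'}$. The first claim now follows from
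$$D(\phi(u))=\sup_{t\in\mathbb Q_+}D(t)\,\mathbf 1\{\tau(t)\le\alpha(u)\}.$$
As $D\circ\phi$ is nondecreasing and $\phi(T)\le T$, we have $D(T)\ge\int_0^T(D\circ\phi)'$. Computed from the left, this derivative is adapted to $\mathcal F_{\alpha(u)}$. Multiply by $\Delta_j$, apply Tonelli's theorem, and condition on $\mathcal F_{\alpha(u)}$. ∎

With the roles of the two paths exchanged, the lemma shows that $\alpha(\psi(t))$ is known at time $t$.

Next, we check that the rule determines behaviour. Suppose that $M$ players deviate. Let $D_j(t)$ be their cumulative use of arm $j$, and $C_j(t)$ that of the conforming players, so that $\tau_j=C_j+D_j$.

**Lemma 2.** *Let $0\le M<N$. For every realization of the plan and every path $D$, exactly one path $C$ is consistent with $S_n$, and it depends on $D$ in a non-anticipating way. If nobody deviates, the outcome is the plan.*

*Proof.* For existence, let the conforming players choose the first due arm at each multiple of $h>0$ and use it until the next multiple. By the Arzelà–Ascoli theorem, these paths converge locally uniformly along a sequence $h\to0$. The map $x\mapsto\max\{u:\alpha(u)\le x\}$ is upper semicontinuous. So an arm that is not due at $t$ in the limit is not due near $t$ for small $h$, and the limit does not use it near $t$.

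For uniqueness, take two solutions $C$ and $\tilde C$, and let $V=\sum_{j\geq1}(\tau_j-\tilde\tau_j)^+$. Almost everywhere,
$$V'=\sum_{j:\,\tau_j>\tilde\tau_j}(C_j'-\tilde C_j')=\sum_{j:\,\tau_j\ge\tilde\tau_j}(C_j'-\tilde C_j'),$$
where the sums run over arms. If $C_j'=0$ whenever $\tau_j>\tilde\tau_j$, the first sum is at most zero. Otherwise, some $j$ has $\alpha_j(\psi)=\tau_j>\tilde\tau_j\ge\alpha_j(\tilde\psi)$, so $\psi>\tilde\psi$. Every arm $l$ that is due in the second solution then satisfies $\tilde\tau_l=\alpha_l(\tilde\psi)\le\tau_l$. The second sum therefore includes all $N-M$ units of $\tilde C'$ and is at most zero. Hence $V\equiv0$, and by symmetry the solutions coincide.

The same argument on $[0,t]$ gives non-anticipation. When $M=0$, the plan is a solution and hence the only one. ∎

The profile $S_n$ is thus process-free, and its path depends only on the history of $f$ and $m$. Define
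$$\Gamma_M(n)=\Bigl(1+\frac{d-1}n\Bigr)\max\Bigl\{1,\frac{nM}N\Bigr\}.$$

**Theorem 1.** *Let $n>1$. For every specification, every discount function and every $M\in\{1,\dots,N\}$, the profile $S_n$ has factor $\Gamma_M(n)$ against groups of size $M$. In particular, $S_N$ is a $(1+\frac{d-1}N)$-equilibrium.*

*Proof.* Take any outcome in which all players outside a group of size $M$ conform. Define $\phi$ as in Lemma 1. Thus $\phi(u)$ is the last actual date whose observations are all contained in the plan's observations at $u$. Put $A_j=D_j\circ\phi$. We claim that, on each path and for almost every $u<u^*$,
$$\sum_{j\geq1}A_j'(u)=M,\qquad\text{or}\qquad A_j'(u)=Np_j(u)\ \text{ for some arm }j.\tag{4}$$
We use the fact that two monotone functions have equal derivatives almost everywhere on the set where they coincide.

On the set where $\phi(u)=u$, we have $\phi'=1$ almost everywhere. Since $\sum_jA_j=M\phi$, the first alternative holds.

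Now let $t=\phi(u)<u<u^*$. By maximality of $t$, some arm $j$ has $\tau_j(t)=\alpha_j(u)$. At almost every $u$ at which this equality holds, $(\tau_j\circ\phi)'(u)=Np_j(u)$. Since $\alpha_j$ is strictly increasing before $u^*$, we also have $\tau_j(t)>\alpha_j(t)$. By continuity, for all $t'$ near $t$,
$$\tau_j(t')>\alpha_j(t')\ge\alpha_j(\psi(t')).$$
So arm $j$ is not due near $t$, and $C_j$ is constant there. Except at the countably many discontinuities of $\phi$, it follows that $(C_j\circ\phi)'(u)=0$. This gives the second alternative and proves (4).

All the $A_j'$ are nonnegative, so (4) and (3) yield
$$c(u)\cdot A'(u)\ \ge\ \min\Bigl\{M\min_jc_j(u),\ N\min_jp_j(u)c_j(u)\Bigr\}\ \ge\ \frac{M\,r(u)}{\Gamma_M(n)}.$$
For $u\ge u^*$, the inequality between the outer terms is trivial. Applying Lemma 1 to each $D_j$, we obtain for every $T$
$$E[\Delta\cdot D(T)]\ \ge\ \frac M{\Gamma_M(n)}\,E\int_0^Tr(u)\,du.\tag{5}$$
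The left-hand side is the group's regret up to $T$ after the deviation. The expectation on the right is each player's regret up to $T$ under the plan. Finally, a bounded nonincreasing $w$ is almost everywhere a positive mixture of indicators of intervals $[0,T)$ with $T\le\infty$. Integrating (5) over $T$ completes the proof. ∎

Inequality (5) holds horizon by horizon, so it remains informative when undiscounted total regrets are infinite. Note also that $C_j$ grows only when $\tau_j=\alpha_j(\psi)$, which implies $C_j(t)\le\alpha_j(t)$. Whatever a single deviator does, therefore, she cannot raise the regret of a conforming player by more than the factor $N/(N-1)$.

### 3.3 Constrained efficiency

Lowering $n$ below $N$ improves the efficiency guarantee $\Gamma_N(n)=n+d-1$ but strengthens the temptation to free-ride. Neither asymmetry, nor randomization, nor punishment improves on this trade-off.

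**Theorem 2.** *Suppose that a process-free profile has factors $\gamma_1,\dots,\gamma_N\le\infty$ in all two-state specifications of Example 2.2, with $w\equiv1$. Then there is an $n>0$ such that $\gamma_M\ge\Gamma_M(n)$ for every $M$. In particular,*
$$\gamma_M\ge1+\frac{(d-1)M}N.$$
*If some $\gamma_M$ is below $d$, then $n>1$, and the guarantees of $S_n$ are at least as good for all group sizes at once.*

*Proof.* We may assume that $\gamma=\min_M\gamma_M$ is finite. Fix $b>0$ and two equally likely states, with $\Delta=(2,0,\dots,0)$ in one and $\Delta=(0,2+2b,\dots,2+2b)$ in the other. Then $c_1=1$, and $c_j=1+b$ for $j\ge2$.

Let $\tau_j(t)$ be the possibly random use of arm $j$ when nobody deviates and no news has arrived. As the profile is process-free, the law of this path does not depend on the rates $\lambda_j$. Put
$$y=\frac1{d-1}\sum_{j\ge2}\tau_j,\qquad B=\frac{b(d-1)}N.$$
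Before any news, the players' average flow regret is $1+By'$. If every group of size $M$ can secure a regret of at most $g$ per member, averaging over groups shows that the players' average regret is at most $\gamma_Mg$.

First let all rates equal $\rho/N$. Using arm 1 until the news, and a best arm afterwards, secures $1/\rho$. Hence $E\int_0^\infty e^{-\rho t}(1+By')\,dt\le\gamma/\rho$. Integrating by parts,
$$E\int_0^\infty\rho e^{-\rho t}y(t)\,dt\le\frac{\gamma-1}{B\rho}\qquad\text{for all }\rho>0.\tag{6}$$

Next let $\lambda_j=1+\varepsilon$ for one arm $j\ge2$, and let all other rates equal $\varepsilon$. A group that uses arm $j$ until the news secures $(1+b)/M$ per member, whatever the others do. Letting $\varepsilon\to0$, averaging over $j$ and using the convexity of the exponential, we find
$$E\int_0^\infty e^{-y}(1+By')\,dt\le\gamma_M\frac{1+b}M.\tag{7}$$
Some $\gamma_M$ is finite, so $y(t)\to\infty$ almost surely, and the term in $y'$ contributes exactly $B$. For the other term, Jensen's inequality and (6) give
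$$E\int_0^\infty e^{-y}\,dt=\frac1\rho\,E\int_0^\infty\rho e^{-\rho t}\,e^{\rho t-y(t)}\,dt\ \ge\ \frac1\rho\exp\Bigl(1-\frac{\gamma-1}{B\rho}\Bigr).$$
If $\gamma=1$, letting $\rho\to0$ contradicts (7). So $\gamma>1$, and the choice $\rho=(\gamma-1)/B$ yields the lower bound $B/(\gamma-1)$. Substituting into (7) and letting $b\to\infty$,
$$\gamma_M\ge\frac MN\,\frac{(d-1)\gamma}{\gamma-1}.$$
With $n=(d-1)/(\gamma-1)$, this inequality and $\gamma_M\ge\gamma$ say that $\gamma_M\ge\Gamma_M(n)$. The function $\Gamma_M$ is smallest at $n=N/M$, and $\gamma<d$ is equivalent to $n>1$. ∎

The proof also applies when arm 1 is safe, provided that the same profile must serve for every discount rate $\rho\geq0$. One then obtains (6) by discounting at rate $\rho$ and letting the arrival rates on the risky arms tend to zero.

Taking $M=1$ and $M=N$ in the two theorems gives the constrained efficient frontier.

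**Corollary.** *A process-free profile that is a $\gamma$-equilibrium for all specifications and discount functions exists if and only if $\gamma\ge1+\frac{d-1}N$. For such $\gamma<d$, the smallest factor that these profiles can guarantee relative to the cooperative optimum is $(d-1)\gamma/(\gamma-1)$. It is attained by $S_n$ with $n=(d-1)/(\gamma-1)$.*

### 3.4 Markovian profiles

Consider first the setting of Keller and Rady (2010), with a safe arm $S$ and a risky arm $R$. The only background information is equivalent to $k_0>0$ units of the resource on $R$. We add $k_0t$ to the clock of $R$, so that beliefs depend on this clock alone.

**Proposition.** *In this setting, let every player use (1) with $n=N$ at the current belief, and a best arm once one is known. For every prior and discount function, this Markovian profile is a $(1+\frac1N)$-equilibrium.*

*Proof.* The outcome exists by a time change: the clock of $R$ reaches $\xi$ at date $\int_0^\xi d\xi'/(k_0+Np_R)$, with $p_R$ evaluated at the belief for clock value $\xi'$. Let $\alpha$ consist of calendar time and the clock of $R$ under the profile, and let $\tau$ be its counterpart after a deviation by one player. Define $\phi$ and $A$ as before. By (2) and Lemma 1, it suffices to show that $c\cdot A'\ge z$ almost everywhere while $\min_jc_j>0$.

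Where $\phi(u)=u$, we have $c\cdot A'\ge\min_jc_j\ge z$. Where $\phi(u)<u$, the two clocks of $R$ agree, so the actual belief at $\phi(u)$ is the on-path belief at $u$. If the deviator allocates $k$ to $R$ at $\phi(u)$, then
$$c\cdot A'=\bigl[(1-k)c_S+kc_R\bigr]\,\frac{k_0+Np_R}{k_0+(N-1)p_R+k}.$$
This is monotone in $k$. At $k=0$ it is at least $c_S\ge z$. At $k=1$ it is at least $c_RNp_R/[1+(N-1)p_R]=z$. ∎

With several risky arms, large populations no longer bring Markovian profiles close to equilibrium.

**Theorem 3.** *Let all $d\ge2$ arms be risky, and let $w\equiv1$. If a process-free Markovian profile is a $\gamma$-equilibrium for all specifications with finitely many states and compound Poisson payoffs, then $\gamma\ge d$, whatever the number of players.*

*Proof.* Suppose that $\gamma<d$; we may assume that $\gamma>1$. Let exactly one arm be bad, with a mean one unit below the common mean of the others. A belief is then a probability vector $\pi$ over the identity of the bad arm, and $c=\pi$.

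*Step 1: two properties of the profile.* Let $\pi$ have full support, and consider Example 2.2 with prior $\pi$. With equal rates, the arrival of news is independent of actions, so
$$k_i(\pi)\cdot\pi\le\gamma\min_j\pi_j\quad\text{for every player }i.\tag{8}$$
Moreover, the total allocation to each arm $j$ is positive at $\pi$. Otherwise, taking $\lambda_j=1$ and letting the other rates vanish would make regrets unbounded, while using arm $j$ secures at most $1$.

Let $v_j>0$ be the total allocations at the uniform belief. Label the arms so that $v_1\le N/d$.

*Step 2: the deviation.* For $x>\gamma$, put
$$\eta=\frac{\gamma-1}{x-1},\qquad\Lambda=(d-1)\frac{1-\eta}\eta=\frac{(d-1)(x-\gamma)}{\gamma-1}.$$
As $\gamma<d$, we can fix $x$ so large that
$$\Lambda>x\qquad\text{and}\qquad\frac{d(1-\eta)}{1+\eta\gamma}>\gamma.\tag{9}$$
Fix $q\in(x,\Lambda)$. For integers $h$, let $\pi^h$ be the belief proportional to $(x^{-h},1,\dots,1)$.

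Choose a player $i$ who does not use arm 1 exclusively at $\pi^0$. Let her deviate to $(1-\eta)e_1+\eta k_i(\pi)$, where $e_1$ denotes exclusive use of arm 1, and to a best arm once the bad arm is known. Total allocations remain positive at all $\pi^h$.

At $\pi^h$ with $h\ge1$, (8) implies that every player, including the deviator, gives at most $\eta$ to the arms other than 1. So at $\pi^1$, under the deviation, one of these arms receives at most $N\eta\,v_j/(N-v_1)$ in total. Label it arm 2, and put $y_1=\tau_1/v_1$ and $y_2=\tau_2/v_2$. Under the deviation,
$$y_1'>1\ge y_2'\ \text{ at }\pi^0,\qquad y_1'\ge\Lambda y_2'\ \text{ at }\pi^1,\qquad y_1'\ge d(1-\eta)\ \text{ at }\pi^h,\ h\ge1.\tag{10}$$

*Step 3: the information.* The prior is uniform. Arms 1 and 2 disclose conditionally independent tests when $y_1$ and $y_2$, respectively, reach $q,q^2,\dots,q^L$. A test on arm 1 identifies the bad arm with probability $1-1/x$ if that arm is 1, and is otherwise silent. A test on arm 2 identifies the bad arm with probability $1-1/x$ if that arm is not 1, and is otherwise silent. As an exception, the last test on arm 1 always identifies the bad arm. For the moment there is no other information.

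Let $\ell(y)$ be the number of the points $q,q^2,\dots$ that do not exceed $y$, and call $h=\ell(y_1)-\ell(y_2)$ the *lead*. While all tests are silent, the belief is $\pi^h$. The probability that arm 1 is bad and all tests so far have been silent is $W(y_1)=x^{-\ell(y_1)}/d$.

Without a deviation, $y_1=y_2=t$, and the belief stays at $\pi^0$ until the bad arm is identified. Each player's regret is therefore at least
$$G_L=\int_0^{q^L}W(y)\,dy.$$
Since $q>x$, we have $G_L\to\infty$ as $L\to\infty$.

*Step 4: amplification.* Follow the path under the deviation when all tests are silent, taking $L=\infty$. We claim that the lead reaches 2. If not, (10) shows that the gap $y_1-y_2$ is positive and increasing, and that the lead is always 0 or 1. Let $g_\ell$ be the gap when $y_1=q^\ell$. The lead is then 1 until $y_2$ reaches $q^\ell$, and meanwhile $y_1$ advances by at least $\Lambda g_\ell$. Hence $g_{\ell+1}\ge\Lambda g_\ell$. As $\Lambda>q$, this contradicts $g_\ell\le q^\ell$.

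Let $t_0$ be the first time at which the lead is 2. From then on, $y_1\ge qy_2$ and the lead is at least 1. To see this, consider the successive intervals between tests. At the start of each, $y_1\ge\max\{q,qy_2\}$ implies a lead of at least 1. If the lead is 1, the inequality $y_1\geq qy_2$ is preserved over the interval because $\Lambda>q$. If the lead is 2 or more, it holds automatically.

After $t_0$, therefore, (8) bounds the deviator's expected flow regret by $(1+\eta\gamma)W(y_1)$, and (10) gives $y_1'\ge d(1-\eta)$. For finite $L$, the path is the same until $y_1=q^L$. Her regret is thus at most
$$t_0+\frac{1+\eta\gamma}{d(1-\eta)}\,G_L.$$
By (9), this is strictly below $G_L/\gamma$ for large $L$. Fix such an $L$.

*Step 5: compound Poisson payoffs.* Give all arms conclusive news at a common rate $\varepsilon$, as in Example 2.2. This multiplies the flow regrets above by $e^{-N\varepsilon t}$, so the strict inequality survives for small $\varepsilon$. Fix such an $\varepsilon$, and implement the tests as in Example 2.3.

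With or without the deviation, $(y_1,y_2)$ moves through a finite grid, with a constant and strictly positive velocity in each cell. Such a path depends continuously on the grid lines. Indeed, any limit of perturbed paths spends zero time on the lines, so it solves the limiting equation of motion, whose solution is unique. By bounded convergence, the strict inequality survives when the random disclosure levels are close enough to their targets. This contradicts the assumption that the profile is a $\gamma$-equilibrium. ∎

## 4 Concluding Remarks

With one risky arm, one safe arm and no discounting, players control only the speed at which they move along a single path of beliefs. With several risky arms they also control the direction, and Theorem 3 shows that one player can exploit this against any number of Markovian opponents. The profile $S_n$ fixes the order in which observations are used. A deviator can then free-ride, or pay to see observations early, and the two inequalities in (3) bound the value of each option.

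Our argument needs common arms, time-invariant means and instantaneous adjustment of allocations. It does not cover state-switching. Although the profile involves no retaliation, conforming players may leave public observations unused for a while after a deviation, so we have not established approximate subgame perfection. The best constant under that requirement remains open, as does the question whether a Markovian profile attains the lower bound in Theorem 3.
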